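# Two-Branch GARCH: Minimax Rates for the Threshold and Quasi Maximum Likelihood Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Two-Slope A-GARCH (TS-AGARCH) model, the news impact curve (NIC) consists of two parabolas joined at their common vertex, and the threshold is estimated at rate $\sqrt n$. We determine what remains of this rate when the parabolas may be joined in other ways. Near a stationary TS-AGARCH model with distinct positive slopes, the minimax rate is $n^{1/2}$ over differentiable curves, $n^{1/4}$ over convex curves and only $n^{1/5}$ over continuous U-shaped curves. This holds both for the threshold and for the minimum point of the NIC. The lower bounds require a smoothness condition that Gaussian and Student innovations satisfy. The quasi maximum likelihood estimator attains them when the innovations have a continuous positive density and a finite fourth moment. In a six-parameter model nesting the TS-AGARCH and the threshold GARCH, we also obtain a fifth-root limit law and an asymptotically pivotal test of the TS-AGARCH. Within this model, the test detects vanishing jumps of larger order than $n^{-2/5}$, and no test detects jumps of smaller order.

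## 1. Introduction

Many volatility models for a return $x_t$ take the form
$$x_t=\sigma_tz_t,\qquad \sigma_{t+1}^2=g(x_t)+\beta\sigma_t^2,$$
with standardized iid innovations $z_t$. Up to a constant, $g$ is the news impact curve (NIC) of Engle and Ng (1993). Frederiksen and Vilandt (2026) study the Two-Slope A-GARCH (TS-AGARCH), which is the case $r=\gamma$ of
$$g(x)=\omega+\big(\alpha_1\mathbb I(x\ge r)+\alpha_2\mathbb I(x<r)\big)(x-\gamma)^2. \tag{1.1}$$
One parameter then plays two roles. It is the *threshold*, where the curve changes branch, and the *point of asymmetry*, where the curve is lowest. They prove that the Gaussian quasi maximum likelihood estimator (QMLE) of this parameter is $\sqrt n$-consistent. They contrast their model with the threshold GARCH (T-GARCH), the case $\gamma=0$ of (1.1), in whose ARCH version a jump yields the rate $n$ (Li et al., 2015). It is tempting to conclude that the threshold between two distinct parabolas can always be estimated at least at rate $\sqrt n$.

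We show that this is false, even for continuous curves. Let the two branches be arbitrary parabolas with distinct positive leading coefficients. Our main result gives the minimax rates on a small neighborhood of any stationary TS-AGARCH model of this kind, under the conditions on the innovations in Theorems 3.1 and 4.1.

| Restriction on the NIC | Rate for the threshold and for the point of asymmetry |
|---|---|
| differentiable | $n^{1/2}$ |
| convex | $n^{1/4}$ |
| continuous and U-shaped | $n^{1/5}$ |

The $\sqrt n$-rate thus extends to differentiable two-branch curves, but to neither of the larger classes. The reason is that two nearly tangent parabolas may cross twice. If the crossings are $\Delta$ apart, either one can serve as the threshold of a continuous curve, and the two curves have squared $L^2$-distance of order $\Delta^5$. Convexity selects one crossing, but a vertical shift of order $\Delta^2$ still moves it by order $\Delta$.

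Our second result concerns model (1.1) with $r$ and $\gamma$ both free. When a TS-AGARCH model as above holds, the QMLE of $r$ converges at rate $n^{1/5}$ to a non-Gaussian limit, while the other five parameters keep the limit found by Frederiksen and Vilandt (2026). The same rate applies to the T-GARCH threshold when the data follow the GJR model of Glosten et al. (1993), where the jump vanishes. As a consequence, continuity of the NIC can be tested with a closed-form critical value, and the test is locally rate optimal.

The closest earlier work concerns conditional means. With linear branches, the threshold has rate $n$ at a jump (Chan, 1993), and rate $\sqrt n$ at a kink if continuity is imposed (Chan and Tsay, 1998; Hansen, 2017). If continuity is not imposed, Hidalgo et al. (2019) find the rate $n^{1/3}$ at a kink. Their likelihood ratio statistic has, up to scale, the limit derived by Hansen (2000) for shrinking jumps. Hidalgo et al. (2023) prove a cube-root lower bound and test continuity. Our second result is modeled on these papers.

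The first result has no counterpart for linear branches with distinct slopes, which cross only once. For continuous segmented regression, Feder (1975) showed that the pointwise rate depends on the order of contact of the branches, and is $n^{1/4}$ for tangent parabolas. We recover that pointwise rate and show that no estimator attains it uniformly. The exponent $1/5$ is familiar from nonparametric estimation of a mode (Has'minskii, 1979). Here it arises in a family with seven parameters.

All upper bounds follow from one expansion of the quasi likelihood, in which the threshold is measured by the integrated squared gap between the branches. The expansion holds along drifting sequences of true parameters, and so covers tangencies, kinks and vanishing jumps at once. We control its nonsmooth part by adapting the truncated chaining of Ossiander (1987), which needs only $\mathbb E[z_t^4]<\infty$. We do not treat $\alpha_1=0$, $\alpha_1=\alpha_2$ or jumps of fixed size.

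Section 2 defines the process, Section 3 states the lower bounds, and Section 4 gives the theory for the QMLE. The proofs are collected in the Appendix.

## 2. The two-branch GARCH process

For a fixed $\sigma_1^2>0$, let
$$x_t=\sigma_tz_t,\qquad \sigma_{t+1}^2=g_\psi(x_t)+\beta\sigma_t^2,\qquad g_\psi(x)=q_1(x)\mathbb I(x\ge r)+q_2(x)\mathbb I(x<r), \tag{2.1}$$
where $q_j(x)=\omega_j+\alpha_j(x-\gamma_j)^2$. Throughout, the $z_t$ are iid with mean zero, unit variance and a continuous, strictly positive density $f$.

We write $\psi=(\vartheta,r)$, where $\vartheta\in\mathbb R^7$ consists of $\beta$ and the coefficients of $1,x,x^2$ in $q_1$ and $q_2$. The parameter space is $\Psi=\mathcal V\times[r_L,r_U]$, where $\mathcal V$ is a compact set on which $\omega_j>0$, $\alpha_j>0$ and $0<\beta<1$. The law of $(x_1,\dots,x_n)$ is $\mathbb P_\psi$.

The gap $D=q_2-q_1$ has leading coefficient $\delta=\alpha_2-\alpha_1$. The NIC is continuous if and only if $D(r)=0$. It is then convex if and only if $D'(r)\le0$, and differentiable if and only if $D'(r)=0$.

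We call the NIC *U-shaped* if it is strictly decreasing to the left of some point $\mu$ and strictly increasing to its right. Checking the cases $\mu>r$, $\mu<r$ and $\mu=r$ shows that the point of asymmetry $\mu$ lies between $\gamma_1$ and $\gamma_2$, and that
$$\mu=\max\{r,\gamma_1\}+\min\{r,\gamma_2\}-r. \tag{2.2}$$

We use the following subsets of $\Psi$.

- $\mathcal C\supset\mathcal K\supset\mathcal D$ consist of the parameters whose NIC is continuous and U-shaped, convex, and differentiable, respectively.
- $\mathcal E$ is model (1.1), given by $\omega_1=\omega_2=\omega$ and $\gamma_1=\gamma_2=\gamma\in[r_L,r_U]$. Its parameters are $r$ and $\theta=(\omega,\alpha_1,\alpha_2,\gamma,\beta)^\top$.
- $\mathcal T=\{\psi\in\mathcal E:r=\gamma\}\subset\mathcal D$ is the TS-AGARCH.

### 2.1. Stochastic properties

The stationarity condition is the same as for the TS-AGARCH:
$$\mathbb E\big[\log\big(\beta+(\alpha_1\mathbb I(z_1\ge0)+\alpha_2\mathbb I(z_1<0))z_1^2\big)\big]<0. \tag{2.3}$$

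**Lemma 2.1.** *Under (2.3), the chain $\{\sigma_t^2\}$ has a unique invariant law. This law is nondegenerate and has a finite moment of some positive order.*

We call $\psi$ *regular* if it is an interior point of $\Psi$, satisfies (2.3) and has $\alpha_1\ne\alpha_2$. The regular parameters form an open set.

## 3. Lower bounds

In this section we assume that, for some $C$ and all $v$ near one,
$$\mathbb E\Big[\log\frac{f(z_1)}{vf(vz_1)}\Big]\le C(v-1)^2. \tag{3.1}$$
A second order Taylor expansion verifies (3.1) for the Gaussian and standardized Student densities.

**Theorem 3.1.** *Assume (3.1). Let $\psi_0=(\vartheta_0,\gamma_0)\in\mathcal T$ be regular, and let $\Psi_0\subset\Psi$ be any neighborhood of $\psi_0$.*

*(a) Let $(\mathcal A,\rho)$ be $(\mathcal C,1/5)$, $(\mathcal K,1/4)$ or $(\mathcal D,1/2)$, and let $\tau(\psi)$ be either $r$ or $\mu$. There is $c>0$ such that, for all large $n$,*
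$$\inf_{T_n}\ \sup_{\psi\in\mathcal A\cap\Psi_0}\mathbb P_\psi\big(|T_n-\tau(\psi)|\ge cn^{-\rho}\big)\ge\tfrac14, \tag{3.2}$$
*where the infimum is over all estimators.*

*(b) For small $|\Delta|$, the total variation distance between $\mathbb P_{\psi_0}$ and $\mathbb P_{(\vartheta_0,\gamma_0+\Delta)}$ is at most $C(n|\Delta|^5)^{1/2}$. Hence (3.2) also holds with $(\mathcal A,\rho)=(\mathcal E,1/5)$ and $\tau=r$.*

The bounds for $\mathcal C$ and $\mathcal K$ come from three explicit curves. Suppose $\delta=\alpha_{2,0}-\alpha_{1,0}>0$, and put $y=x-\gamma_0$ and $\lambda=\delta/(2\alpha_{2,0})\in(0,1/2)$. For $\Delta>0$, let
$$\begin{aligned}
g^{(1)}(x)&=\omega_0+\alpha_{1,0}y^2+\delta\,y(y-\Delta)\,\mathbb I(y<0),\\
g^{(2)}(x)&=\omega_0+\alpha_{1,0}y^2+\delta\,y(y-\Delta)\,\mathbb I(y<\Delta),\\
g^{(3)}(x)&=\omega_0+\alpha_{1,0}y^2+\delta\,(y-\lambda\Delta)(y-(1-\lambda)\Delta)\,\mathbb I(y<\lambda\Delta).
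\end{aligned} \tag{3.3}$$
All three are continuous, and each left branch has its vertex at $y=\lambda\Delta$. Therefore:

- $g^{(1)}$ is convex, with $r=\mu=\gamma_0$.
- $g^{(2)}$ is U-shaped, with $r=\gamma_0+\Delta$ and $\mu=\gamma_0+\lambda\Delta$.
- $g^{(3)}$ is convex, with $r=\mu=\gamma_0+\lambda\Delta$.

**Remark 3.2.** The bounds remain valid when $f$, $\sigma_1^2$, $\alpha_1$, $\alpha_2$ and $\beta$ are known. The bound for $\mathcal K$ compares $g^{(1)}$ with $g^{(3)}$, so it holds even when the threshold is known to equal the point of asymmetry.

## 4. Asymptotic properties of the QMLE

For any fixed starting value $\hat\sigma_1^2>0$, define
$$\hat{\mathcal L}_n(\psi)=-\frac12\sum_{t=1}^n\Big(\log\hat\sigma_t^2(\psi)+\frac{x_t^2}{\hat\sigma_t^2(\psi)}\Big),\qquad \hat\sigma_{t+1}^2(\psi)=g_\psi(x_t)+\beta\hat\sigma_t^2(\psi). \tag{4.1}$$
A QMLE over $\mathcal A\subset\Psi$ is an estimator $\hat\psi_n=(\hat\vartheta_n,\hat r_n)\in\mathcal A$ with $\hat{\mathcal L}_n(\hat\psi_n)\ge\sup_{\mathcal A}\hat{\mathcal L}_n-1/n$.

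To obtain uniform results, we let the true parameter $\psi_n=(\vartheta_n,r_n)$ depend on $n$. Its gap is denoted by $D_n$.

**Theorem 4.1.** *Suppose that $\mathbb E[z_1^4]<\infty$ and $\psi_n\to\psi_0$, where $\psi_0$ is regular and has a continuous NIC. Then, for every $M>0$,*
$$\sup\Big\{|\vartheta-\vartheta_n|^2+\Big|\int_{r_n}^rD_n(x)^2dx\Big|\ :\ \psi\in\Psi,\ \hat{\mathcal L}_n(\psi)\ge\hat{\mathcal L}_n(\psi_n)-M\Big\}=O_p(n^{-1}).$$

This one bound shows that all the rates in Theorem 3.1(a) are attained.

**Corollary 4.2.** *Suppose that $\mathbb E[z_1^4]<\infty$, and let $\Psi_0$ be a compact set of regular parameters. For $\mathcal A$, $\rho$ and $\tau$ as in Theorem 3.1(a), the QMLE over $\mathcal A$ satisfies*
$$\lim_{M\to\infty}\limsup_{n\to\infty}\sup_{\psi\in\mathcal A\cap\Psi_0}\mathbb P_\psi\big(|\tau(\hat\psi_n)-\tau(\psi)|>Mn^{-\rho}\big)=0.$$

**Remark 4.3.** Pointwise asymptotics do not reveal the rate $n^{1/5}$ in $\mathcal C$. Fix a regular $\psi_0\in\mathcal C$. The QMLE over $\mathcal C$ places $\hat r_n$ at a root of the estimated gap, so $D_0(\hat r_n)=O_p(n^{-1/2})$. Thus $\hat r_n-r_0$ is $O_p(n^{-1/2})$ at a kink and $O_p(n^{-1/4})$ at a tangency. If $\psi_0\in\mathcal T$, the estimate of $\mu$ is even $\sqrt n$-consistent, since it lies between the two estimated vertices. The hardest curves in $\mathcal C$ approach the TS-AGARCH without belonging to it.

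To state the limit distribution, let $\mathbb E_0$ denote expectation for the stationary process with parameter $\psi_0$, and put
$$V(y)=\mathbb E_{\psi_0}\Big[\sum_{i\ge1}\frac{\beta_0^{2i-2}}{\sigma_i^4}\,\Big|\,\sigma_1^2=y\Big],\qquad J=\frac12\mathbb E_0\Big[\frac{f(r_0/\sigma_0)}{\sigma_0}V\big(g_{\psi_0}(r_0)+\beta_0\sigma_0^2\big)\Big]\in(0,\infty).$$
The threshold is measured on the scale
$$s_n(r)=nJ\int_{r_n}^rD_n(x)^2dx.$$

For a two-sided standard Brownian motion $W$, let $\xi$ be the a.s. unique maximizer of $2W(s)-|s|$, and let $\zeta$ be the maximum. The two one-sided maxima are independent exponentials with mean two, so $\mathbb P(\zeta\le x)=(1-e^{-x/2})^2$. The $95\%$ quantile is approximately $7.35$ (see Hansen, 2000). Finally, let
$$\kappa=\tfrac12\mathbb V[z_1^2],\qquad \hat\kappa_n=\frac1{2n}\sum_{t=1}^n\Big(\frac{x_t^2}{\hat\sigma_t^2(\hat\psi_n)}-1\Big)^2.$$

**Theorem 4.4.** *Under the assumptions of Theorem 4.1, let $\hat\psi_n$ be the QMLE over $\mathcal M\times[r_L,r_U]$, where $\mathcal M\subset\mathcal V$ is closed and contains every $\vartheta_n$. Then $\hat\kappa_n\to\kappa$ in probability, $s_n(\hat r_n)\xrightarrow{d}\kappa\xi$, and*
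$$\frac2{\hat\kappa_n}\Big(\hat{\mathcal L}_n(\hat\psi_n)-\max_{\vartheta\in\mathcal M}\hat{\mathcal L}_n(\vartheta,r_n)\Big)\xrightarrow{d}\zeta. \tag{4.2}$$

Since the sequence $\psi_n$ is arbitrary, confidence sets obtained by inverting (4.2) have asymptotically exact coverage, uniformly over compact sets of regular parameters with continuous NIC. One need not know whether the branches are tangent.

Within model (1.1), the TS-AGARCH hypothesis $r=\gamma$ can be tested by
$$\mathrm{LR}_n=\frac2{\hat\kappa_n}\Big(\sup_{\mathcal E}\hat{\mathcal L}_n-\sup_{\mathcal T}\hat{\mathcal L}_n\Big),$$
where $\hat\kappa_n$ is computed from the QMLE $(\hat\theta_n,\hat r_n)$ over $\mathcal E$.

**Corollary 4.5.** *Suppose that $\mathbb E[z_1^4]<\infty$, and that $\psi_n\in\mathcal E$ converges to a regular $\psi_0\in\mathcal T$.*

*(a) If $\psi_n=\psi_0$, then jointly, with independent limits,*
$$n^{1/5}(\hat r_n-\gamma_0)\xrightarrow{d}\operatorname{sgn}(\xi)\Big(\frac{5\kappa|\xi|}{J(\alpha_{2,0}-\alpha_{1,0})^2}\Big)^{1/5},\qquad \sqrt n(\hat\theta_n-\theta_0)\xrightarrow{d}\mathrm N(0,\Sigma).$$
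*Here $\Sigma=2\kappa\,\mathbb E_0[\sigma_0^{-4}\,\partial_\theta\sigma_0^2\,(\partial_\theta\sigma_0^2)^\top]^{-1}$ is the covariance in Theorem 4.2(a) of Frederiksen and Vilandt (2026).*

*(b) If $r_n=\gamma_n$ for all $n$, then $\mathrm{LR}_n\xrightarrow{d}\zeta$.*

*(c) If $n^{1/5}|r_n-\gamma_n|\to\infty$, then $\mathrm{LR}_n\to\infty$ in probability.*

**Remark 4.6.** The jump of (1.1) has size $|\delta|(r-\gamma)^2$. The test therefore detects vanishing jumps of larger order than $n^{-2/5}$. Under (3.1), Theorem 3.1(b) shows that against jumps of smaller order, no test has asymptotic power above its level. The limit for $\hat r_n$ in (a) also holds for the T-GARCH QMLE at a regular GJR parameter, since Theorem 4.4 allows $\mathcal M$ to impose $\gamma=0$.

## A. Appendix

Write $h_t=\sigma_t^2$, $e_t=z_t^2-1$ and $\mathcal F_t=\sigma(z_1,\dots,z_t)$. The positive constants $c$ and $C$ may change from line to line. Let $h_t(\psi)$ be the recursion in (4.1) started at the true $\sigma_1^2$, so that
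$$h_t(\psi)=\sum_{i=1}^t\beta^{i-1}g_\psi(x_{t-i}),\qquad\text{with the convention } g_\psi(x_0):=\sigma_1^2.$$
The corresponding quasi log-likelihood is $\mathcal L_n=\sum_t\ell_t$. Unless indicated, sums over $t$ run from $1$ to $n$, and sums over lags $i$ run from $1$ to $t-1$.

Compactness of $\Psi$ gives
$$c(1+x^2)\le g_\psi(x)\le C(1+x^2),\qquad h_t(\psi)\ge c,\qquad c\le\beta\le\bar\beta<1. \tag{A.1}$$
Since $f$ is continuous, the conditional density of $x_t$ given $\mathcal F_{t-1}$ satisfies
$$\sigma_t^{-1}f(x/\sigma_t)\le C,\qquad x\in[r_L,r_U]. \tag{A.2}$$

### A.1. Proof of stochastic properties

We prove Lemma 2.1 together with a law of large numbers for drifting parameters. The argument is that of Krylov and Bogolyubov.

**Lemma A.1.** *Let the true parameters satisfy $\psi_n\to\psi_0$, where $\psi_0$ satisfies (2.3).*

*(i) There is $p\in(0,1)$ such that $\mathbb E[(1+x_t^2+h_t)^p]\le C$ for all $t$ and all large $n$.*

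*(ii) Let $F_t$ be a vector with fixed $F_1$, each coordinate of which obeys a recursion*
$$F_{t+1}=b_nF_t+\varphi_n(x_t,h_t),\qquad b_n\to b\in(0,1),\qquad|\varphi_n(x,y)|\le C(1+x^2+y).$$
*Suppose that $\varphi_n(x',y')\to\varphi(x,y)$ as $n\to\infty$ and $(x',y')\to(x,y)$, for all $x$ outside a finite set. Then the empirical distribution of $(h_t,F_t)_{t\le n}$ converges weakly, in probability, to the law of $(h_0,\sum_{i\ge1}b^{i-1}\varphi(x_{-i},h_{-i}))$ under the stationary process with parameter $\psi_0$.*

**Proof of Lemmas 2.1 and A.1.** Let $Y_t$ be the variable inside the logarithm in (2.3), evaluated at $\psi_0$ and $z_t$. It is integrable and bounded away from zero, and $\mathbb E[\log Y_t]<0$. Hence there are $p\in(0,1)$ and $\varepsilon>0$ with $\mathbb E[(Y_t+\varepsilon+\varepsilon z_t^2)^p]<1$. For large $n$,
$$h_{t+1}\le(Y_t+\varepsilon+\varepsilon z_t^2)h_t+C.$$
Subadditivity of $y\mapsto y^p$ gives (i), and also $\mathbb E|F_t|^p\le C$. The empirical distributions $\mathbb Q_n$ in (ii) therefore form a tight sequence of random measures.

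Let $P_n$ be the transition kernel of $(h_t,F_t)$, and let $P$ be the kernel of the limiting recursion. Fix a bounded continuous function $\phi$. Since $z_t$ has a density, dominated convergence gives $P_n\phi(y_n)\to P\phi(y)$ whenever $y_n\to y$. Thus $P\phi$ is continuous and the convergence is locally uniform. Up to $O(1/n)$, the quantity $\mathbb Q_n(\phi-P_n\phi)$ is an average of bounded martingale differences, so it tends to zero in probability. Every limit point in distribution of $\mathbb Q_n$ is therefore a.s. invariant for $P$. In particular, an invariant law exists.

Consider the chain $h_t$ alone. Since $f>0$, its transition law from $y$ charges every set of positive Lebesgue measure in a half-line $(C+\beta_0y,\infty)$. Every invariant law then does the same on some half-line. So invariant laws are nondegenerate, and no two are mutually singular. If there were two distinct invariant laws, the normalized positive and negative parts of their difference would be invariant and mutually singular. This proves uniqueness, and (i) with Fatou's lemma gives the moment.

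Finally, in any two-sided stationary version of $(h_t,F_t)$ we have $b^mF_{-m}\to0$ in probability. Hence $F_0$ equals the stated series. The invariant law of $P$ is thus unique, which proves (ii). $\square$

### A.2. Proof of the lower bounds

**Proof of Theorem 3.1.** We use Le Cam's two-point method (see Tsybakov, 2009, Chapter 2). Suppose that $\psi$ and $\psi'$ share $\beta$, and that
$$|g_{\psi'}(x)-g_\psi(x)|\le\eta_1(1+x^2)+\eta_2\mathbb I(x\in I)$$
for small $\eta_1,\eta_2$ and an interval $I\subset[r_L,r_U]$. By (A.1), the ratio $w_t=h_t(\psi')/h_t(\psi)-1$ satisfies
$$|w_t|\le C\eta_1+C\eta_2\sum_i\bar\beta^i\,\mathbb I(x_{t-i}\in I).$$
Thus $w_t$ is uniformly small, and (A.2) gives $\mathbb E_\psi[w_t^2]\le C(\eta_1^2+\eta_2^2|I|)$.

The conditional Kullback–Leibler divergence for $x_t$ is the left side of (3.1) at $v=(1+w_t)^{-1/2}$. The chain rule and Pinsker's inequality give
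$$\|\mathbb P_\psi-\mathbb P_{\psi'}\|_{TV}^2\le Cn(\eta_1^2+\eta_2^2|I|). \tag{A.3}$$
If this distance is at most $1/2$, every estimator errs by at least $|\tau(\psi)-\tau(\psi')|/2$ with probability at least $1/4$ under one of the two laws.

Apply (A.3) to the following pairs, with $\beta=\beta_0$. If $\alpha_{2,0}<\alpha_{1,0}$, construct (3.3) with the two slopes interchanged and reflect the curves about $\gamma_0$.

| Class | Pair | $\eta_1$ | $\eta_2$ | Length of $I$ | Bound in (A.3) |
|---|---|---|---|---|---|
| $\mathcal C$ | $g^{(1)},\ g^{(2)}$ | $0$ | $C\Delta^2$ | $\Delta$ | $Cn\Delta^5$ |
| $\mathcal K$ | $g^{(1)},\ g^{(3)}$ | $C\Delta^2$ | $0$ | $0$ | $Cn\Delta^4$ |
| $\mathcal D$ | $g_{\psi_0},\ g_{\psi_0}(\cdot-\Delta)$ | $C\Delta$ | $0$ | $0$ | $Cn\Delta^2$ |
| $\mathcal E$ | $\psi_0,\ (\vartheta_0,\gamma_0\pm\Delta)$ | $0$ | $C\Delta^2$ | $\Delta$ | $Cn\Delta^5$ |

All these parameters lie in $\Psi_0$ for small $\Delta$. In every row the values of $r$ differ by at least $c\Delta$, and in the first three rows so do the values of $\mu$. Taking $\Delta$ to be a small multiple of $n^{-\rho}$ completes the proof. $\square$

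### A.3. Proofs of asymptotic properties of the QMLE

The lemmas in this section assume the conditions of Theorem 4.1. Since $\hat\sigma_t^2(\psi)-h_t(\psi)=\beta^{t-1}(\hat\sigma_1^2-\sigma_1^2)$, the summands $\hat\ell_t$ of $\hat{\mathcal L}_n$ satisfy
$$\sup_\psi|\hat\ell_t(\psi)-\ell_t(\psi)|\le C\bar\beta^t(1+x_t^2). \tag{A.4}$$
By Lemma A.1(i), the sum of the right side over $t>T$ has $p$th moment at most $C\bar\beta^{pT}$.

#### A.3.1. Consistency

**Lemma A.2.** *For every $\varepsilon>0$ there is $c>0$ such that $\sup_{|\psi-\psi_0|\ge\varepsilon}\hat{\mathcal L}_n(\psi)\le\hat{\mathcal L}_n(\psi_n)-cn$ with probability tending to one.*

**Proof.** By (A.4) we may work with $\mathcal L_n$. Lemma A.1 gives $-2\mathcal L_n(\psi_n)/n\to\mathbb E_0[\log h_0]+1$ in probability, with part (i) supplying uniform integrability.

Fix $\psi^*\ne\psi_0$, and let $B$ be the intersection of $\Psi$ with a closed box centered at $\psi^*$. Let $\underline h_t$ and $\overline h_t$ follow the variance recursion with $g_\psi$ and $\beta$ replaced by their infima and suprema over $B$, respectively. These envelopes of $g_\psi$ have at most two discontinuities, so Lemma A.1(ii) applies. For $\psi\in B$ and $K>0$,
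$$-2\ell_t(\psi)\ge\min\{K,\log\underline h_t\}+z_t^2\min\{K,h_t/\overline h_t\}.$$
Replacing $z_t^2$ by one changes the average of the right side by a martingale term of order $n^{-1/2}$. That average therefore converges to its stationary expectation. As $K\uparrow\infty$ and $B\downarrow\{\psi^*\}$, this expectation increases to
$$\mathbb E_0\big[\log h_0(\psi^*)+h_0/h_0(\psi^*)\big],$$
because a.s. no $x_t$ equals $r^*$. Here $h_0(\psi^*)$ is computed from the infinite past.

The last expectation exceeds $\mathbb E_0[\log h_0]+1$ unless $h_t(\psi^*)=h_t$ a.s. for all $t$. In that case
$$g_{\psi^*}(x_t)-g_{\psi_0}(x_t)=(\beta_0-\beta^*)h_t.$$
Given $h_t$, the variable $x_t$ has a positive density, and $h_t$ is nondegenerate. Hence $\beta^*=\beta_0$ and $g_{\psi^*}=g_{\psi_0}$ a.e. The branches then agree, and since $D_0$ has at most two zeros, so do the thresholds. This contradicts $\psi^*\ne\psi_0$. A finite cover by such boxes completes the proof. $\square$

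#### A.3.2. Rates and asymptotic distribution

Let $D$ be a quadratic with leading coefficient $\delta$, and let $I\subset I'$ be intervals. Expanding $D$ in the Legendre polynomials of $I$ gives
$$\int_ID^2\ge\frac{\delta^2|I|^5}{180},\qquad \sup_{I'}D^2\le C\,\frac{|I'|^4}{|I|^5}\int_ID^2. \tag{A.5}$$

Let $\varepsilon_n\to0$ with $n\varepsilon_n^5\to\infty$. Below, all stochastic orders are uniform over $|\psi-\psi_n|\le\varepsilon_n$. We write $u=\sqrt n(\vartheta-\vartheta_n)$ and $s=s_n(r)$. By (A.5), the range of $s$ eventually contains any given compact set.

**Lemma A.3.** *There are a positive definite matrix $\Omega$, random vectors $G_n$ and processes $W_n$ with $W_n(0)=0$ such that*
$$\hat{\mathcal L}_n(\psi)-\hat{\mathcal L}_n(\psi_n)=u^\top G_n-\tfrac12u^\top\Omega u+W_n(s)-\tfrac12|s|+o_p(1+|u|^2+|s|) \tag{A.6}$$
*and $W_n(s)=O_p((1+|s|)^{3/4})$. Moreover, $(G_n,W_n)\xrightarrow{d}(G,\sqrt\kappa W)$ for uniform convergence on compact sets, where $G\sim\mathrm N(0,\kappa\Omega)$ is independent of $W$.*

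We first deduce the results of Section 4. The lemma is proved in Section A.3.3.

**Proof of Theorem 4.1.** By Lemma A.2, we can let $\varepsilon_n\to0$ so slowly that, with probability tending to one, the level set lies within $\varepsilon_n$ of $\psi_n$. On the level set, (A.6) gives
$$c(|u|^2+|s|)\le M+O_p(|u|)+O_p((1+|s|)^{3/4})+o_p(1+|u|^2+|s|).$$
Hence $|u|^2+|s|=O_p(1)$, uniformly on that set. $\square$

**Proof of Corollary 4.2.** By compactness and a subsequence argument, it suffices to consider $\psi_n\in\mathcal A\cap\Psi_0$ converging to some $\psi_0\in\Psi_0$. The limit has a continuous NIC, because $D(r)=0$ is a closed condition. Theorem 4.1 and (A.5) give
$$\hat\vartheta_n-\vartheta_n=O_p(n^{-1/2}),\qquad \hat r_n-r_n=O_p(n^{-1/5}).$$
Write $D(x)=\delta x^2+d_1x+d_0$. On $\mathcal K$, the conditions $D(r)=0$ and $D'(r)\le0$ imply
$$r=-\frac{d_1+\sqrt{d_1^2-4\delta d_0}}{2\delta}.$$
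This is Hölder continuous of order $1/2$ in $\vartheta$ near $\vartheta_0$. On $\mathcal D$ we have $r=-d_1/(2\delta)$, which is Lipschitz there. The three rates for $r$ follow. By (2.2), $\mu$ is Lipschitz in $(\vartheta,r)$, so it inherits them. $\square$

**Proof of Theorem 4.4.** Consistency of $\hat\kappa_n$ is shown in Step 5 of the proof of Lemma A.3. Put $\Lambda_n(s)=W_n(s)-|s|/2$. By Theorem 4.1, the local coordinates $\hat u$ and $\hat s$ of $\hat\psi_n$ are $O_p(1)$.

Comparing $\hat\psi_n$ with $(\hat\vartheta_n,r)$ in (A.6), and using the growth bound on $W_n$, shows that $\hat s$ maximizes $\Lambda_n$ up to $o_p(1)$. The limit of $\Lambda_n$ is continuous and has a unique maximizer, and $\hat s$ is tight. The argmax theorem (van der Vaart and Wellner, 1996, Theorem 3.2.2) and Brownian scaling give
$$\big(G_n,\hat s,2\Lambda_n(\hat s)\big)\xrightarrow{d}(G,\kappa\xi,\kappa\zeta), \tag{A.7}$$
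with $G$ independent of $(\xi,\zeta)$.

Let $\tilde\vartheta_n$ attain the maximum in (4.2). It is $\sqrt n$-consistent by Theorem 4.1. Up to $1/n$, the likelihood difference in (4.2) lies between
$$\hat{\mathcal L}_n(\tilde\vartheta_n,\hat r_n)-\hat{\mathcal L}_n(\tilde\vartheta_n,r_n)\quad\text{and}\quad\hat{\mathcal L}_n(\hat\vartheta_n,\hat r_n)-\hat{\mathcal L}_n(\hat\vartheta_n,r_n). \tag{A.8}$$
By (A.6), both equal $\Lambda_n(\hat s)+o_p(1)$. $\square$

**Proof of Corollary 4.5.** (a) Here $s_n(r)=nJ\delta_0^2(r-\gamma_0)^5/5$, so (A.7) gives the limit of $\hat r_n$. The map $\theta\mapsto\vartheta$ has a smooth left inverse. Its Jacobian $H$ at $\theta_0$ therefore has full rank, and $\hat\theta_n$ is $\sqrt n$-consistent. Maximizing (A.6) over $\theta$ gives
$$\sqrt n(\hat\theta_n-\theta_0)=(H^\top\Omega H)^{-1}H^\top G_n+o_p(1).$$
The claim follows from (A.7) and the definition of $\Omega$ below. The derivative with respect to $\gamma$ is the same whether or not $r$ moves with $\gamma$, since $D_0(\gamma_0)=0$.

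(b) Let $(\tilde\vartheta_n,\tilde\gamma_n)$ be the QMLE over $\mathcal T$. Up to $O(1/n)$, the quantity $\hat\kappa_n\mathrm{LR}_n/2$ lies between the two expressions in (A.8), with $r_n$ replaced by $\tilde\gamma_n$ in the first and by $\hat\gamma_n$ in the second. Theorem 4.1 shows that $s_n(\tilde\gamma_n)$ and $s_n(\hat\gamma_n)$ are $O_p(n^{-3/2})$. By asymptotic equicontinuity of $W_n$, both expressions again equal $\Lambda_n(\hat s)+o_p(1)$.

(c) On the event $\{\mathrm{LR}_n\le M,\ \hat\kappa_n\le2\kappa\}$, the QMLE over $\mathcal T$ belongs to a level set of Theorem 4.1. On that event,
$$|r_n-\gamma_n|\le|\tilde\gamma_n-r_n|+|\tilde\gamma_n-\gamma_n|=O_p(n^{-1/5}).$$
The probability of the event therefore tends to zero. $\square$

#### A.3.3. The likelihood expansion

Since $D_0(r_0)=0$, we have $m_n:=\sup_{|x-r_n|\le\varepsilon_n}|D_n(x)|\to0$. Put $\chi_r(x)=\mathbb I(x<r)-\mathbb I(x<r_n)$, and define the following functions of $r$:
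$$A_t=\sum_i\beta_n^{i-1}(D_n\chi_r)(x_{t-i}),\qquad B_t=\sum_i\beta_n^{2i-2}(D_n\chi_r)^2(x_{t-i}),\qquad \bar B_t=\sum_i\beta_n^{i-1}(D_n\chi_r)^2(x_{t-i}).$$
With $a_t=\partial_\vartheta h_t(\psi_n)/h_t$, set
$$G_n=\frac1{2\sqrt n}\sum_te_ta_t,\qquad W_n(s)=\frac12\sum_t\frac{e_tA_t}{h_t},\qquad \Omega=\frac12\mathbb E_0[a_0a_0^\top].$$

**Proof of Lemma A.3.** The proof uses Lemmas A.4 and A.5 below. The growth bound on $W_n$ is Lemma A.4(i).

*Step 1: Envelopes.* The weights $\pi_{t,i}=\beta_n^{i-1}g_{\psi_n}(x_{t-i})/h_t$, $1\le i\le t$, sum to one. We use the fractional moment device of Francq and Zakoïan (2004): by Lemma A.1(i),
$$\mathbb E[\pi_{t,i}^4]\le\mathbb E[\pi_{t,i}^p]\le C\bar\beta^{ip}.$$
Choose $\varrho>1$ with $\varrho\bar\beta^{p/4}<1$, and let $U_t=\sum_{i=1}^ti^3\varrho^i\pi_{t,i}\ge1$. Minkowski's inequality gives $\mathbb E[U_t^4]\le C$.

For large $n$ we have $1/\varrho\le\beta/\beta_n\le\varrho$. By (A.1), all $\vartheta$-derivatives of $h_t(\vartheta,r_n)$ of order at most three are then bounded by $CU_th_t$. Jensen's inequality gives
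$$h_t(\psi)/h_t\ge c\sum_{i=1}^t\varrho^{-i}\pi_{t,i}\ge c/U_t. \tag{A.9}$$
Let $Z_t=\sum_ii\bar\beta^{i-1}\mathbb I(|x_{t-i}-r_n|\le\varepsilon_n)$. By (A.2) and the Cauchy–Schwarz inequality,
$$Z_t\le C,\qquad \mathbb E[Z_t]\le C\varepsilon_n,\qquad A_t^2\le\bar B_tZ_t,\qquad |A_t|\le Cm_n. \tag{A.10}$$

*Step 2: The matrix $\Omega$.* The vector $\partial_\vartheta h_t$ obeys a recursion as in Lemma A.1(ii). Its inputs are $x_t^l\mathbb I(x_t\ge r_n)$ and $x_t^l\mathbb I(x_t<r_n)$ for $l=0,1,2$, and $h_t$. Since $|a_t|\le CU_t$, we obtain $n^{-1}\sum_ta_ta_t^\top\to2\Omega$ in probability. The martingale average $n^{-1}\sum_te_ta_ta_t^\top$ tends to zero in $L^2$.

If $b^\top\Omega b=0$, the recursion shows that the stationary process satisfies
$$p_1(x_t)\mathbb I(x_t\ge r_0)+p_2(x_t)\mathbb I(x_t<r_0)+b_7h_t=0\quad\text{a.s.},$$
where $b_7$ is the $\beta$-coordinate of $b$ and the other coordinates are the coefficients of the quadratics $p_1$ and $p_2$. Conditioning on $h_t$ gives $p_1=p_2\equiv-b_7h_t$. As $h_t$ is nondegenerate, $b=0$.

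*Step 3: Expansion.* Put $v=\vartheta-\vartheta_n$ and $w_t=h_t(\psi)/h_t-1$. Then
$$w_t=v^\top a_t+A_t/h_t+R_{1,t}+R_{2,t},$$
where
$$R_{1,t}=\frac{h_t(\vartheta,r_n)}{h_t}-1-v^\top a_t,\qquad R_{2,t}=\frac1{h_t}\sum_i\big((\beta^{i-1}D-\beta_n^{i-1}D_n)\chi_r\big)(x_{t-i}).$$
The coefficients of the quadratic $\beta^{i-1}D-\beta_n^{i-1}D_n$ are bounded by $Ci\bar\beta^i|v|$. Hence
$$|R_{1,t}|+|R_{2,t}|\le C|v|(\varepsilon_nU_t+Z_t),\qquad |w_t|\le C|v|U_t+C|A_t|. \tag{A.11}$$
Taylor's formula gives
$$\ell_t(\psi)-\ell_t(\psi_n)=\tfrac12e_tw_t-\tfrac14(1+2e_t)w_t^2+R_{3,t},$$
with $|R_{3,t}|\le(1+z_t^2)|w_t|^3\max\{1,(1+w_t)^{-1}\}$. We treat the remainder, the linear term and the quadratic term in turn.

For large $n$, if $|w_t|>1/2$ then $|w_t|\le C|v|U_t$, because $|A_t|\le Cm_n$. By (A.9)–(A.11) and Lemma A.4(ii),
$$\sum_t|R_{3,t}|\le C\sum_t(1+z_t^2)\big(|v|^3U_t^4+m_n\bar B_t\big)=o_p(1+|u|^2+|s|).$$

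For the linear term, the martingale $\sum_te_t\,\partial_\vartheta^2h_t(\psi_n)/h_t$ is $O_p(\sqrt n)$. A third order expansion therefore gives
$$\sum_te_tR_{1,t}=O_p(\sqrt n|v|^2+n|v|^3)=o_p(|u|^2).$$
Next apply Lemma A.5, with $m=0$ and $I=[r_n-\varepsilon_n,r_n+\varepsilon_n)$, to each lag and each monomial in $R_{2,t}$. This gives $\sum_te_tR_{2,t}=|v|\,O_p(\sqrt{n\varepsilon_n})=o_p(|u|)$.

For the quadratic term, (A.10) and (A.11) give $\sum_t(1+z_t^2)(R_{1,t}+R_{2,t})^2=o_p(|u|^2)$. Since $\mathbb E[U_t^2Z_t]\le C\sqrt{\varepsilon_n}$, we also have
$$\sum_t(1+z_t^2)U_t|A_t|\le\Big(\sum_t(1+z_t^2)U_t^2Z_t\Big)^{1/2}\Big(\sum_t(1+z_t^2)\bar B_t\Big)^{1/2}=o_p\big(\sqrt{n(1+|s|)}\big). \tag{A.12}$$
Together with Step 2, Lemma A.4 and the Cauchy–Schwarz inequality, these bounds yield
$$\sum_t(1+2e_t)w_t^2=2u^\top\Omega u+2|s|+o_p(1+|u|^2+|s|).$$

This proves (A.6) for $\mathcal L_n$. Passing to $\hat{\mathcal L}_n$ changes the left side by $o_p(1)$. Indeed, (A.4) controls the terms with $t>T$ for large $T$. For $t\le T$, the increments of both $\ell_t$ and $\hat\ell_t$ are $o_p(1)$, because $|g_\psi-g_{\psi_n}|\le C\varepsilon_n(1+x^2)+m_n$.

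*Step 4: Weak convergence.* A linear combination of $G_n$ and finitely many values of $W_n$ has the form $\sum_te_tc_t$, with $c_t$ predictable and
$$\max_t|c_t|\le C\max_tU_t/\sqrt n+Cm_n=o_p(1).$$
For fixed $s=s_n(r)$ and $s'=s_n(r')$, relations (A.14) and (A.15) below show that $\sum_tA_t(r)A_t(r')/h_t^2$ converges in probability. The limit is $2\min\{|s|,|s'|\}$ if $ss'>0$, and zero otherwise. By (A.12), the conditional covariance between $G_n$ and $W_n(s)$ tends to zero.

With Step 2 and $\mathbb E[e_t^2]=2\kappa$, the conditional variances thus converge to the required constants. The conditional Lindeberg condition holds because the $e_t$ are iid and square integrable, $\sum_tc_t^2=O_p(1)$ and $\max_t|c_t|=o_p(1)$. The martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1) gives the finite-dimensional limits.

For equicontinuity, fix $S$ and let $I$ be the interval of $r$ corresponding to $s\in[-S,S)$. Then $n|I|\ge cS/m_n^2\to\infty$, and $n|I|\sup_ID_n^2\le CS$ by (A.5). Also by (A.5), a subinterval of $s$-length $\eta$ has length at most $C(\eta/S)^{1/5}|I|$. For any $m$, this is at most $2^{-m}|I|$ when $\eta$ is small. Lemma A.5, summed over lags, then bounds the expected $\eta$-modulus of continuity of $W_n$ by $C\sqrt S(2^{-m/4}+o(1))$.

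*Step 5: Consistency of $\hat\kappa_n$.* By (A.9) and (A.11),
$$\big|x_t^2/\hat\sigma_t^2(\psi)-z_t^2\big|\le C(\varepsilon_n+m_n)z_t^2U_t^2+C\bar\beta^tx_t^2.$$
The average of the squared right side is $o_p(1)$. With Lemma A.2 and the law of large numbers for $e_t^2$, this gives $\hat\kappa_n\to\kappa$. $\square$

**Lemma A.4.** *Uniformly over $|r-r_n|\le\varepsilon_n$:*

*(i) $W_n(s)=O_p((1+|s|)^{3/4})$.*

*(ii) $\sum_t(1+z_t^2)\bar B_t=O_p(1+|s|)$.*

*(iii) $\sum_t(1+2e_t)A_t^2/h_t^2=2|s|+o_p(1+|s|)$.*

**Proof.** We treat $r\ge r_n$, as the other side is identical. Let $K$ be the smallest integer with $s_n(r_n+\varepsilon_n)\le2^K$. For $0\le k<K$, let $I_k$ be the interval $[r_n,r)$ with $s_n(r)=2^k$, and let $I_K=[r_n,r_n+\varepsilon_n)$. By (A.5) and $m_n\to0$, for large $n$,
$$n|I_k|\ge1,\qquad n|I_k|\sup_{I_k}D_n^2\le C2^k,\qquad |I_k|\le C\varepsilon_n2^{(k-K)/5}. \tag{A.13}$$

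(i) Lemma A.5 with $m=0$, summed over lags, bounds the expected supremum of $|W_n|$ over $I_k$ by $C2^{k/2}$. Dividing by $2^{3k/4}$ and summing over $k$ proves (i). The same argument with $D_n^2$ in place of $D_n$ shows that $\sum_te_t\bar B_t$ and $\sum_te_tB_t/h_t^2$ are $m_nO_p(1+s)$.

(ii) It remains to bound $\sum_t\bar B_t\le C\sum_t(D_n\chi_r)^2(x_t)$. The last sum is increasing in $r$. When $[r_n,r)=I_k$, its compensator is at most $C2^k$ by (A.2), and its martingale part has $L^2$-norm at most $Cm_n2^{k/2}$. Since $\sum_k2^{-k/2}<\infty$, (ii) follows.

(iii) For an interval $I$, put $\varphi=|D_n|\mathbb I_I$ and
$$O_t(I)=\sum_{i\ne j}\bar\beta^{i+j-2}\varphi(x_{t-i})\varphi(x_{t-j}).$$
This is increasing in $I$, and it bounds the off-diagonal terms of $A_t(r)A_t(r')$ whenever $\chi_r$ and $\chi_{r'}$ vanish outside $I$. Conditioning twice and using (A.2),
$$\mathbb E\sum_t(1+z_t^2)O_t(I)\le Cn\Big(\int_I|D_n|\Big)^2\le C|I|\,n\int_ID_n^2. \tag{A.14}$$
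As $\sum_k|I_k|\le C\varepsilon_n$ by (A.13), replacing $A_t^2$ by $B_t$ in (iii) costs $o_p(1+s)$. In view of the proof of (i), it now suffices to show that
$$\sum_tB_t/h_t^2=2s+o_p(1+s). \tag{A.15}$$

Let $V_n$ be the function $V$ of Section 4 computed under $\psi_n$. It is bounded, and $V_n(h_t)=h_t^{-2}+\beta_n^2\,\mathbb E[V_n(h_{t+1})\mid\mathcal F_{t-1}]$. Put $X_t=B_tV_n(h_t)$ and
$$j_n(y,x)=y^{-1/2}f(xy^{-1/2})\,V_n\big(g_{\psi_n}(x)+\beta_ny\big).$$
Since $B_{t+1}=\beta_n^2B_t+(D_n\chi_r)^2(x_t)$,
$$\mathbb E[X_{t+1}\mid\mathcal F_{t-1}]=X_t-\frac{B_t}{h_t^2}+\int_{r_n}^rD_n(x)^2j_n(h_t,x)\,dx.$$
Summing over $t$ and using $X_1=0$ gives
$$\sum_t\frac{B_t}{h_t^2}=\int_{r_n}^rD_n(x)^2\sum_tj_n(h_t,x)\,dx+\sum_t\big(X_{t+1}-\mathbb E[X_{t+1}\mid\mathcal F_{t-1}]\big)-X_{n+1}. \tag{A.16}$$

The functions $j_n$ are uniformly bounded for $x\in[r_L,r_U]$. Since $g_{\psi_0}$ is continuous, $g_{\psi_n}\to g_{\psi_0}$ locally uniformly. Dominated convergence then gives
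$$j_n(y,x)\to y^{-1/2}f(r_0y^{-1/2})\,V\big(g_{\psi_0}(r_0)+\beta_0y\big),$$
locally uniformly in $y$ and uniformly over $|x-r_n|\le\varepsilon_n$. By Lemma A.1, $n^{-1}\sum_tj_n(h_t,x)\to2J$ in probability, uniformly over these $x$. The first term on the right of (A.16) is therefore $2s(1+o_p(1))$.

For each $r$, the other two terms have second moment at most $C\sum_{t\le n+1}\mathbb E[B_t^2]\le Cm_n^2s$. Fix $\eta\in(0,1)$, and consider the grid $s=\eta(1+\eta)^k$, $k\ge0$, ending with the right endpoint of the range. By Chebyshev's inequality, the probability that these terms exceed $\eta s$ in absolute value at some grid point is at most $C_\eta m_n^2\to0$. The left side of (A.15) is increasing in $s$. With probability tending to one, the error in (A.15) is thus at most $C\eta(1+s)$ everywhere. $\square$

**Lemma A.5.** *Let $i\ge1$, and let $b_t$ be $\mathcal F_{t-1}$-measurable with $|b_t|\le1$. Let $I\subset[r_L,r_U]$ be an interval, put $N=n|I|$, and let $m\ge0$ be an integer with $N2^{-m}\ge1$. Then*
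$$\mathbb E\sup_{I'}\Big|\sum_{t=i+1}^ne_tb_t\mathbb I(x_{t-i}\in I')\Big|\le C\sqrt N\Big(2^{-m/4}+2^{m/2}\,\mathbb E\big[e_1^2\mathbb I(e_1^2>N2^{-m})\big]\Big),$$
*where the supremum is over intervals $I'=[y,y')\subset I$ with $|I'|\le2^{-m}|I|$. The constant $C$ does not depend on $i$, $n$, $m$, $I$ or $\{b_t\}$.*

**Proof.** Denote the sum by $S(e;I')$. At level $j$, divide $I$ into $2^j$ equal half-open cells, and put $N_j=N2^{-j}$. Let $L$ be the last level with $N_L\ge1$. For $j\le L$, the number $\nu$ of observations in a level-$j$ cell satisfies $\mathbb E[\exp(\nu/N_j)]\le C$, by (A.2) and successive conditioning. Hence $\|\nu\|_4\le CN_j$.

Rosenthal's inequality (Hall and Heyde, 1980, Theorem 2.12) states that martingale differences $d_t$ satisfy
$$\mathbb E\Big(\sum_td_t\Big)^4\le C\,\mathbb E\Big(\sum_t\mathbb E[d_t^2\mid\mathcal F_{t-1}]\Big)^2+C\sum_t\mathbb E[d_t^4].$$
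So if $e'_t$ is a centered function of $z_t$ with $\mathbb E[e_t'^2]\le C$ and $|e'_t|\le C\sqrt{N_j}$, then for every level-$j$ cell $I'$,
$$\|S(e';I')\|_4\le C\sqrt{N_j}. \tag{A.17}$$

For $m\le j\le L$, let $e_t^{[j]}$ be $e_t\mathbb I(e_t^2\le N_j)$ minus its mean, and let $e_t^{[L+1]}=0$. For $y\in I$, let $y_j$ be the left endpoint of the level-$j$ cell containing $y$. The supremum in the lemma is at most $3\sup_y|S(e;[y_m,y))|$. Telescoping gives
$$S(e;[y_m,y))=S(e-e^{[m]};[y_m,y))+\sum_{j=m+1}^LS(e^{[j]};[y_{j-1},y_j))+\sum_{j=m}^LS(e^{[j]}-e^{[j+1]};[y_j,y)).$$

The expected supremum of the first term is at most
$$CN\,\mathbb E|e_1-e_1^{[m]}|\le CN\,N_m^{-1/2}\,\mathbb E[e_1^2\mathbb I(e_1^2>N_m)],$$
which is the second term of the asserted bound.

In the first sum, $[y_{j-1},y_j)$ is empty or a level-$j$ cell, so (A.17) applies. In the second sum, the $j$th term is bounded in absolute value by $\sum_t\eta_t\mathbb I(x_{t-i}\in I')$, where $\eta_t=|e_t^{[j]}-e_t^{[j+1]}|$ and $I'$ is the level-$j$ cell containing $y$. Here $\eta_t\le C\sqrt{N_j}$, $\mathbb E[\eta_t^2]\le C$ and $\mathbb E[\eta_t]\le C/\sqrt{N_j}$. Centering $\eta_t$, and using (A.17) and the bound on $\nu$, shows that this sum also has $L^4$-norm at most $C\sqrt{N_j}$.

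In both sums, the maximum over the $2^j$ cells of level $j$ thus has expectation at most $C2^{j/4}\sqrt{N_j}=C\sqrt N2^{-j/4}$. Summing over $j\ge m$ completes the proof. $\square$
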